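# Private Clustering in High-Dimensional Euclidean Spaces with Optimal Additive Error and LP-Rounding Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private $k$-means and $k$-median in the unit ball of $\mathbb R^d$. For every fixed $\alpha>0$ we give polynomial-time algorithms with ratio $4+\alpha$ for $k$-means and $2+\alpha$ for $k$-median. The additive error is $O(k(d+\log k)/\epsilon)$ under pure privacy and $O(k(\sqrt{d\log(1/\delta)}+\log k)/\epsilon)$ under approximate privacy. These bounds hide no logarithms and do not depend on the number of points. For $d\ge\log_2 k$ and small $\delta$, we show that the smaller of the two is optimal up to a constant factor. The main step is a private algorithm that solves the clustering LP within a factor $1+\alpha$ of the integral optimum while exceeding the budget by only one center.

## 1. Introduction

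Let $X$ be a multiset of at most $n$ points in the ball of radius $\Lambda$ in $\mathbb R^d$. We want to privately release a set $C$ of $k$ centers with small loss
$$\mathrm{cost}(X,C)=\sum_{x\in X}\mathrm{dist}(x,C)^z,$$
where $z=2$ for $k$-means and $z=1$ for $k$-median. The minimum is denoted by $\mathsf{OPT}$ or $\mathsf{OPT}_k$.

Balcan et al. (2017) gave an efficient algorithm with ratio $O(\log^3 n)$ for $k$-means. Later algorithms either have a large constant ratio or pay a large power of $k$ in the additive error. Their error bounds also grow with $n$. We obtain a small ratio together with the optimal additive error.

### 1.1. Our Results

Write $d_\delta=\min\{d,\sqrt{d\ln(1/\delta)}\}$, so that $d_\delta=d$ when $\delta=0$.

**Theorem 1.** *Fix $\alpha>0$. Let $\rho=4$ for $k$-means and $\rho=2$ for $k$-median. For $\epsilon\in(0,1]$ and $\delta\in[0,1/2]$, there is an $(\epsilon,\delta)$-differentially private algorithm that runs in $\mathrm{poly}(n,d,k)$ time and, with probability at least $2/3$, outputs at most $k$ centers with*
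$$\mathrm{cost}(X,C)\le(\rho+\alpha)\,\mathsf{OPT}+O_\alpha\!\left(\frac{k\,(d_\delta+\log k)}{\epsilon}\,\Lambda^z\right).$$
*The same holds with $\rho$ equal to the ratio of any fixed LP rounding that opens $O(1)$ extra centers (Definition 1). It holds with $\rho=1$ in time $(2k)^{O_\alpha(k)}\mathrm{poly}(n,d)$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $W\ge1$, $d\ge\max\{W^2/c,\log_2k\}$, $\epsilon\le1$, $0\le\delta\le\epsilon^2/d$ and $n\ge kd_\delta/\epsilon$. Suppose an $(\epsilon,\delta)$-differentially private algorithm has loss at most $W\cdot\mathsf{OPT}+A$ with probability $2/3$ on every input. Then $A\ge cW^{-4}kd_\delta\Lambda^z/\epsilon$.*

If also $\delta\le1/k$, then $\ln k\le d_\delta$. The optimal additive error at any constant ratio is then $\Theta(kd_\delta\Lambda^z/\epsilon)$.

We do not claim tightness for $d<\log_2k$. Our polynomial-time ratios are those of LP rounding, and they remain above the best non-private ones, such as $3+\ln2+\alpha$ for $k$-means (Anand et al., 2026).

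### 1.2. Our Techniques

We keep the outline of Balcan et al. (2017): project, build a candidate set, solve a discrete problem, and recover the centers. Our candidate set has size $\mathrm{poly}(k)$, independent of $n$.

On this set we solve the LP privately. From a rough solution we compute a number $m$ such that some near-optimal solution differs from it in $O_\alpha(m)$ centers. We express these changes as a coverage problem whose total value is comparable to $\mathsf{OPT}$, and solve it fractionally with a private greedy procedure. Rounding is then post-processing.

## 2. Related Work

**Private Clustering:** The table lists polynomial-time results for $k$-means with $\Lambda=\epsilon=1$. Here $w$ is the ratio of any non-private algorithm, and $\tilde O$ hides polylogarithmic factors, including in $n$.

| Work | Ratio | Error, $\delta=0$ | Error, $\delta>0$ |
|---|---|---|---|
| Balcan et al. (2017) | $O(\log^3n)$ | $\tilde O(k^2+kd)$ | |
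| Kaplan & Stemmer (2018) | $O(1)$ | | $\tilde O(k^{1.01}d^{0.51}+k^{1.5})$ |
| Ghazi et al. (2020) | $(1+\alpha)w$ | $\tilde O(kd+k^{O_\alpha(1)})$ | $\tilde O(k\sqrt d+k^{O_\alpha(1)})$ |
| Nguyen et al. (2021); Dupré la Tour et al. (2024) | $O(1)$ | | $\tilde O(k\sqrt d)$ |
| Andersson et al. (2027) | $4w+1+\alpha\approx15.8$ | $\tilde O(kd)$ | $\tilde O(k\sqrt d)$ |
| **Theorem 1** | $4+\alpha$ | $O(kd+k\log k)$ | $O(kd_\delta+k\log k)$ |

The bound of Balcan et al. is printed with $d$ in place of $kd$. Theorem 2 shows that the factor $k$ is needed, even at their ratio. Nguyen et al. already obtain the term $k\sqrt{d\log(1/\delta)}$, together with a term $k\log^2n\log(1/\delta)$. They also prove an $\Omega(kd/\epsilon)$ lower bound for pure privacy. For approximate privacy, Peter et al. (2024) prove $\tilde\Omega(k\sqrt d)$. Theorem 2 removes the logarithmic loss and gives the dependence on $\epsilon$ and $\delta$.

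**Non-Private Clustering:** We use the LP rounding of Byrka et al. (2026) as a black box. Removing a few extra centers goes back to Li & Svensson (2013). We do it by treating stable instances separately, in the spirit of Awasthi et al. (2010) and Cohen-Addad et al. (2025). Other borrowed ideas are credited where they appear.

## 3. Why Direct Approaches Fall Short

Private local search divides its budget among at least $k$ steps, which leads to an error bound of order $k^2$. Greedy coverage avoids this division, but it approximates the *saving* in cost rather than the cost.

To see the difficulty, place $n/k$ points on each of $k$ well-separated sites, so that $\mathsf{OPT}=0$. Losing a $\theta$ fraction of the saving costs $\Omega(\theta n)$. Scaling down a fractional solution of mass $(1+\theta)k$ can cost as much. We must therefore keep the budget almost exact and approximate only the part of the solution that changes.

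## 4. Preliminaries

We scale so that $\Lambda=1$ and work with exact real arithmetic. The bound $n$ is public, and neighboring datasets differ by adding or removing a point. An algorithm is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighbors $X,X'$ and events $E$. We assume $k/\epsilon\le n$, as otherwise Theorem 1 is trivial. We use composition and the Laplace and exponential mechanisms freely.

Fix a small $\eta$ with $1/\eta$ an integer. Constants in $O(\cdot)$ do not depend on $\eta$, while those in $O_\eta(\cdot)$ may. Our subroutines are $O_\eta(\epsilon)$-DP, and we rescale $\epsilon$ at the end.

**Until Section 7.2, all points and centers lie in a ball $\mathbb B\subset\mathbb R^p$ of diameter 1, where $p\ge\ln(2k)$.** Put $\kappa=kp/\epsilon$ and $\mathrm{cost}(C)=\mathrm{cost}(X,C)$. A grid, projected onto $\mathbb B$, gives an $r$-cover of $B(b,R)\cap\mathbb B$ with $(2+R/r)^{O(p)}$ points, all within $R+r$ of $b$. Algorithms 2–6 run in time $(n2^p)^{O_\eta(1)}$.

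For $a,b\ge0$ we use
$$(a+b)^z\le2a^z+2b^z,\qquad(a+b)^z\le(1+\eta)a^z+2b^z/\eta.\tag{1}$$
For a point $a$ of a finite set, $D_a$ denotes the distance to the nearest other point of that set. Ties are broken in a fixed order.

**Lemma 1.** *Move each point $a$ of a finite set $A$ to a point $a'$ with $\|a-a'\|\le\theta D_a$, where $\theta\le1/8$. If $b'$ is the moved point nearest to $x$, then $\|x-b\|\le\mathrm{dist}(x,A)/(1-4\theta)$.*

*Proof.* Let $a\in A$ be nearest to $x$, and suppose $a\ne b$. Then $D_a,D_b\le\|a-b\|\le2\|x-b\|$. Hence $\|x-b\|\le\|x-a\|+\theta(D_a+D_b)\le\|x-a\|+4\theta\|x-b\|$. □

For a finite set $F$ and $y\in\mathbb R_{\ge0}^F$, write $y(A)=\sum_{c\in A}y_c$ and $|y|=y(F)$. Define
$$A_{x,t}=\{c\in F:\|x-c\|^z\le t\},\qquad\phi_x(y)=\int_0^1\big(1-y(A_{x,t})\big)_+dt,\qquad\Phi(y)=\sum_x\phi_x(y).$$
The function $\Phi$ is convex, and $\Phi(\mathbf 1_C)=\mathrm{cost}(C)$. When $|y|\ge1$, $\phi_x(y)$ is the usual LP connection cost $\min\{\sum_cf_c\|x-c\|^z:0\le f\le y,\ |f|=1\}$. In that case $\phi_x(y)^{1/z}$ is 1-Lipschitz in $x$, by Minkowski's inequality.

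**Definition 1.** A *$(\rho,\Delta)$-rounding* is a polynomial-time algorithm that takes Euclidean clients and facilities, an integer $k$, and a vector $y$ with $1\le|y|\le k$. With probability at least $1/2$, it returns at most $k+\Delta$ facilities of cost at most $\rho\,\Phi(y)$.

Success can be checked, so repetition makes the failure probability exponentially small. We use three published results.

**Fact 1** (Byrka et al., 2026, Sections 4–6). *For every small constant $\gamma>0$, a fractional solution of mass at most $k$ can be rounded in polynomial time so that at most $k+O_\gamma(1)$ facilities open with probability $1-O(\gamma)$. The expected cost is at most $\rho+O(\gamma)$ times the fractional cost, where $\rho=2$ for $k$-median and $\rho=4$ for Euclidean $k$-means.*

Markov's inequality at factor $1+\sqrt\gamma$, followed by repetition, turns this into a $(\rho+\alpha,O_\alpha(1))$-rounding.

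**Fact 2** (Makarychev et al., 2019). *Let $\Pi$ be a $p\times d$ matrix of independent $N(0,1/p)$ entries, with $p$ a sufficiently large multiple of $\eta^{-2}\log(k/\eta)$. With probability $0.99$, $\Pi$ preserves within $1\pm\eta$ the cost of every partition of $X$ into at most $k$ parts, each part being served by its best center.*

**Fact 3** (Bassily et al., 2014). *A sum of convex $O(1)$-Lipschitz losses over the unit ball of $\mathbb R^d$ can be minimized by a polynomial-time $\epsilon$-DP algorithm with expected excess loss $O(d/\epsilon)$.*

## 5. Private Candidate Set

### 5.1. Private Selection Routine

We use the repeated exponential mechanism of Gupta et al. (2010), in the subsampled form of Ghazi et al. (2024). In round $t$, each point $x$ gives each $c\in F$ a score $\sigma_{x,t}(c)\ge0$. The score depends only on $x$, public information and the earlier picks. We require $\sum_t\sigma_{x,t}(c_t)\le1$ for every sequence of picks. An additional public score $\sigma_{0,t}$ is allowed.

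> **Algorithm 1** `pick`
> 1. Form $X'$ by keeping each point independently with probability $q=\epsilon/2$.
> 2. For $t=1,\dots,T$, draw $c_t\in F$ with probability proportional to $e^{G_t(c)}$, where $G_t=q\sigma_{0,t}+\sum_{x\in X'}\sigma_{x,t}$.

**Lemma 2.** *(a) Algorithm 1 is $\epsilon$-DP.*

*(b) The errors $e_t=\max_cG_t(c)-G_t(c_t)$ satisfy $\mathbb Ee_t\le1+\ln|F|$.*

*(c) Fix $\theta\in(0,1]$ and a finite family $\mathcal G$ of $[0,1]$-valued functions, and write $g(X)=\sum_{x\in X}g(x)$. There is a random $\Xi\ge0$ with $\mathbb E\Xi\le\ln(3|\mathcal G|)/(\theta q)$ such that $|g(X')/q-g(X)|\le\theta g(X)+\Xi$ for all $g\in\mathcal G$.*

*Proof.* (a) Adding a point to $X'$ can only increase the normalizing sums. It therefore multiplies the probability of any sequence by at most $e$. After subsampling, the ratio lies in $[1-q,1+q(e-1)]\subseteq[e^{-\epsilon},e^\epsilon]$.

(b) We have $\Pr[e_t\ge u]\le|F|e^{-u}$.

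(c) Since $e^u\le1+u+u^2$ on $[-1,1]$, we have $\mathbb E\exp\big(\pm\theta(g(X')-qg(X))-\theta^2qg(X)\big)\le1$. The smallest valid $\Xi$ thus satisfies $\mathbb Ee^{\theta q\Xi}\le1+2|\mathcal G|$. Apply Jensen's inequality. □

### 5.2. A Rough Solution

Let $L=\lceil\log_2n\rceil$, $r_i=2^{-i}$ and $\epsilon_i=\epsilon/(i+1)^2$. We cover the data at each scale, as in Jones et al. (2021) and Nguyen et al. (2021). Following Charikar et al. (2001), we select a small ball and remove a larger one. Errors at fine scales are cheap, so those scales receive little budget.

> **Algorithm 2** `rough`
> 1. Let $X_0=X$, and let $Q_0$ consist of the center of $\mathbb B$.
> 2. For $i=1,\dots,L$, let $F_i$ be the union of $r_i$-covers of $B(b,9r_i)\cap\mathbb B$ over $b\in Q_{i-1}$. Run `pick` on $X_{i-1}$ and $F_i$ for $2k$ rounds with parameter $\epsilon_i$. A point $x$ gives score 1 to $c$ if $\|x-c\|\le2r_i$ and no earlier pick of this level is within $4r_i$ of $x$, and gives score 0 otherwise. Let $Q_i$ be the picks, and let $X_i=\{x\in X_{i-1}:\mathrm{dist}(x,Q_i)\le4r_i\}$.
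> 3. Form a tree by giving each $b\in Q_i$ a parent in $Q_{i-1}$ within distance $10r_i$. Write $r_b=r_i$. Send each $x$ to its nearest node of $Q_i$, for the last $i$ with $x\in X_i$. This defines node weights $\mu$, with subtree sums $\mu^\downarrow$.
> 4. Release $\tilde\mu(b)=\mu^\downarrow(b)+\mathrm{Lap}(1/\epsilon_i)$ for $b\in Q_i$. Find weights $\nu\ge0$ minimizing $\sum_br_b^z|\nu^\downarrow(b)-\tilde\mu(b)|$.
> 5. Output a non-private $O(1)$-approximation $S^0\subset\mathbb B$ for $\nu$, padded to $k$ distinct centers.

**Theorem 3.** *Algorithm 2 is $4\epsilon$-DP, and $\mathbb E\,\mathrm{cost}(S^0)=O(\mathsf{OPT}+\kappa)$.*

*Proof.* Given the earlier picks, membership of $x$ in $X_i$ depends only on $x$. Each point affects at most one subtree sum per level. Privacy follows from $2\sum_i\epsilon_i\le4\epsilon$.

Fix a level $i$. Call a point of $X_{i-1}$ an inlier if it is within $r_i$ of an optimal center, and an outlier otherwise. Suppose the sample contains $v$ outliers, and $u$ inliers that are not in $X_i$. An optimal center with an inlier is within $9r_i$ of $Q_{i-1}$, hence within $r_i$ of $F_i$. So the best score is at least $u/k$ in every round.

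Once a pick is scored by an inlier of an optimal center, all inliers of that center are within $4r_i$ of the pick. Thus at least $k$ picks are scored by outliers only. Each outlier scores at most one pick, so $u\le v+\sum_te_t$. At most $2v+\sum_te_t$ sampled points are therefore lost. Lemma 2(c), with $\theta=1/2$ and one function for each possible $Q_i$, gives
$$\mathbb E|X_{i-1}\setminus X_i|\le4\,\big|\{x:\mathrm{dist}(x,C^{\rm opt})>r_i\}\big|+O(kp/\epsilon_i).$$
Let $H=\sum_br_b^z\mu(b)$. Since $H\le1+\sum_ir_{i-1}^z|X_{i-1}\setminus X_i|$, we get $\mathbb EH=O(\mathsf{OPT}+\kappa)$. By the choice of $\nu$, the quantity $E=\sum_br_b^z|\nu^\downarrow(b)-\mu^\downarrow(b)|$ is at most twice the weighted noise, so $\mathbb EE=O(k/\epsilon)$.

For node weights $\omega$ and $C\subset\mathbb B$, define
$$P(\omega,C)=\sum_br_b^z\,\omega^\downarrow(b)\,\mathbf 1[\mathrm{dist}(b,C)>11r_b]+\sum_br_b^z\,\omega(b).$$
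A node $a$ is within $10r_b$ of each ancestor $b$. The indicator at $b$ therefore implies $\mathrm{dist}(a,C)>r_b$, and is implied by $\mathrm{dist}(a,C)>21r_b$. Hence
$$42^{-2}\,\mathrm{cost}(\omega,C)\le P(\omega,C)\le2\,\mathrm{cost}(\omega,C)+\sum_br_b^z\omega(b).$$
Both sums in $P$ are linear in $\omega^\downarrow$ with coefficients $O(r_b^z)$. Each changes by $O(E)$ between $\mu$ and $\nu$. Also, by (1), moving the points to their nodes changes any cost by at most a factor 2 and an additive $O(H)$. So the costs of $X$ and $\nu$ agree, for every $C$, up to a constant factor and an additive $O(H+E)$. The claim follows. □

### 5.3. A Candidate Set of Size Independent of $n$

Exponential grids around a rough solution are standard (Har-Peled & Mazumdar, 2004; Ghazi et al., 2020). We keep only $\mathrm{poly}(k)$ of their scales. Let $K=K(\eta)$ be a large constant.

> **Algorithm 3** `candidate`
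> 1. Run `rough`. Release $V=K\kappa+\big(\mathrm{cost}(S^0)+\mathrm{Lap}(1/\epsilon)\big)_+$.
> 2. For $0\le i\le L$, release $\tilde N_i=N_i+\mathrm{Lap}(1/\epsilon)$, where $N_i=|\{x:\eta r_i<\mathrm{dist}(x,S^0)\le2r_i/\eta\}|$.
> 3. Call $i$ *active* if $\tilde N_ir_i^z>\eta^3V/k$, or if two centers of $S^0$ have distance in $[\eta r_i,3r_i/\eta]$.
> 4. Let $F$ consist of $S^0$ and $\eta r_i$-covers of $B(s,r_i)\cap\mathbb B$, for all $s\in S^0$ and active $i$.

**Negligible errors.** Since $V\ge K\kappa$, a nonnegative error with conditional expectation $O_\eta(\kappa)$ exceeds $\eta V$ with probability $O_\eta(1/K)$. Likewise, an error with expectation $O_\eta(p/\epsilon)$ exceeds
$$\zeta=\eta^6V/(400k)$$
with probability $O_\eta(1/K)$. We meet only $O_\eta(1)$ such errors, and none of their constants depends on $K$. We choose $K$ so that all of them obey these bounds except with probability $0.005$, and we argue on that event.

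**Theorem 4.** *Algorithm 3 is $O_\eta(\epsilon)$-DP. With probability $0.99$:*

- *$\mathrm{cost}(S^0)\le V\le O(\mathsf{OPT})+2K\kappa$;*
- *$\ln|F|=O_\eta(p)$;*
- *some set of at most $k$ points of $F$ has cost at most $\mathsf{OPT}+O(\eta V)$.*

*Proof.* A point affects $O(\log(1/\eta))$ of the counts, which gives privacy. The first item follows from Theorem 3 and Markov's inequality.

The error $\sum_ir_i^z|\tilde N_i-N_i|$ is at most $\zeta$, and $\sum_iN_ir_i^z\le2V/\eta^2$. So there are $O_\eta(k^2)$ active scales, which gives the second item.

For the third, let $o$ be an optimal center, let $s\in S^0$ be nearest to it, and put $r=\|o-s\|$. If $r\le r_L/2$, replace $o$ by $s$. All such replacements together cost at most 1. Otherwise $r\in(r_i/2,r_i]$ for some $i\le L$.

If $i$ is active, move $o$ to the cover. For every $x$ it serves, the move has length at most $2\eta(\|x-o\|+\mathrm{dist}(x,S^0))$. By Minkowski's inequality, all these moves cost $O(\eta V)$.

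If $i$ is inactive, replace $o$ by $s$. A point $x$ served by $o$ falls into one of three cases.

- If $\|x-o\|\ge r_i/\eta$, its distance grows by a factor of at most $1+\eta$.
- Suppose $\|x-o\|<r_i/\eta$ and $\mathrm{dist}(x,S^0)\le\eta r_i$. The center of $S^0$ nearest to $x$ is within $3r_i/\eta$ of $s$. Since $i$ is inactive, it is within $\eta r_i$ of $s$. Hence $\|x-s\|\le2\eta r_i\le r-\eta r_i\le\|x-o\|$.
- At most $N_i\le2\eta^3V/(kr_i^z)$ points remain, each within $2r_i/\eta$ of $s$. Together they cost at most $8\eta V/k$.

Summing over the optimal centers proves the claim. □

## 6. From Candidate Set to a Private Fractional Solution

### 6.1. Private Fractional Coverage

Each point has a gain function $g_x:F\to[0,1]$. There may also be public gain functions $g_s:F\to\mathbb R_{\ge0}$. Define
$$\hat g(y)=\int_0^\infty\min\{1,y(\{g>u\})\}\,du,\qquad\Gamma(y)=\sum_x\hat g_x(y)+\sum_s\hat g_s(y).$$
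Thus $\hat g(y)$ is the gain from the best unit of mass in $y$, and $\hat g(\mathbf 1_N)=\max_{c\in N}g(c)$.

We maximize $\Gamma$ by a potential-guided greedy method in the style of Young (1995). Fix an integer $h\ge4$. Let $\psi(u)=u$ for $u\le0$, and $\psi(u)=h(1-e^{-u/h})$ for $u>0$.

> **Algorithm 4** `cover`$(j)$
> 1. Put $M=h^2$. For $A\subseteq F$, let $\mathrm{cnt}_t(A)$ be the number of the first $t$ picks that lie in $A$. Let $\omega_t(A)=\psi'(\mathrm{cnt}_{t-1}(A)-t/j)$.
> 2. Run `pick` for $T=Mj$ rounds. Each gain function $g$ contributes the score $\frac1{6M}\int_0^{g(c)}\omega_t(\{g>u\})\,du$.
> 3. Output $y=\frac1M\sum_t\mathbf 1_{c_t}$. (For $j=0$, output $y=0$.)

**Theorem 5.** *Algorithm 4 is $\epsilon$-DP. Its output satisfies $|y|=j$ and*
$$\Gamma(y)\ge(1-4/h)\max_{|N|\le j}\Gamma(\mathbf 1_N)-\mathrm{err},$$
*where $\mathrm{err}\ge0$ has expectation $O_h(j\ln(2|F|)/\epsilon)$.*

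*Proof.* For a set $A$, let $H(A)=\sum_t\omega_t(A)\mathbf 1[c_t\in A]$ and $W(A)=\sum_t\omega_t(A)/j\le M$. The function $\psi$ is concave, and $\psi'(u+1)\ge e^{-1/h}\psi'(u)$. So round $t$ increases $\psi(\mathrm{cnt}_t(A)-t/j)$ by at least $\omega_t(A)\big(e^{-1/h}\mathbf 1[c_t\in A]-1/j\big)$. Summing over $t$ and using $\psi(u)\le\min\{u,h\}$ gives
$$\min\{\mathrm{cnt}_T(A),M+h\}\ge e^{-1/h}H(A)+\big(M-W(A)\big).\tag{2}$$
In particular $H(A)\le6M$. The scores that a point gives to the picks therefore sum to at most 1, and Lemma 2(a) gives privacy.

For utility, integrate over the level sets $A=\{g>u\}$, giving weight 1 to sampled points and weight $q$ to public functions. Write $\Gamma'(y)=\int\min\{1,y(A)\}$. Let $N$ attain the maximum, and let $\mathcal N$ be the level sets that meet $N$. In round $t$, some element of $N$ has score at least $\frac1{6Mj}\int_{\mathcal N}\omega_t$. Hence $\int H\ge\int_{\mathcal N}W-6M\sum_te_t$. By (2),
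$$(M+h)\,\Gamma'(y)\ge e^{-1/h}\Big(\int H+\int_{\mathcal N}(M-W)\Big)\ge e^{-1/h}M\Big(\Gamma'(\mathbf 1_N)-6\sum_te_t\Big).$$
Thus $\Gamma'(y)\ge e^{-2/h}\Gamma'(\mathbf 1_N)-6\sum_te_t$. Apply Lemma 2(c) with $\theta=1/h$ to the functions $x\mapsto\hat g_x(y')$, where $y'$ ranges over $\mathbf 1_N$ and the at most $|F|^T$ possible outputs. The claim follows with $\mathrm{err}=2\Xi+6\sum_te_t/q$. □

### 6.2. Keeping the Budget

Assume $k\ge2$. The algorithm below tries several prices $\lambda$ for opening a center. A center with a small load can be closed on the basis of its released count alone. Centers with large loads are set aside, in layers, and are left to `cover`.

To *overestimate* a statistic, we add $\mathrm{Lap}(1/\epsilon)+\zeta/2$ to it and raise the result to at least 1. We do this for $O_\eta(k)$ statistics. Twice the largest noise has expectation $O_\eta(p/\epsilon)$, so on our event each overestimate exceeds the true value by an amount in $[0,\zeta]$.

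> **Algorithm 5** `fractional`
>
> 1. **Recenter.** Run `candidate`. The *core* of $s\in S^0$ is $X\cap B(s,\eta D_s)$. Use the exponential mechanism to choose $s'\in F\cap B(s,\eta^2D_s)$ of small cost on this core. Let $S=\{s':s\in S^0\}$.
>
> 2. **Measure the slack.** For $s\in S$, let $X_s$ be its Voronoi cluster, $n_s=|X_s|$ and $v_s=\mathrm{cost}(X_s,s)$. Release overestimates $\tilde n_s$. Give $s$ the weight $\tilde n_sD_s^z$, with $D_s$ measured in $S$. Let $m$ be least such that the $m$ smallest weights sum to more than $V$, or $m=k+1$ if there is no such number. Two-color a minimum spanning tree of $S$. Obtain $S^-$ from $S$ by deleting the majority color among the $m-1$ lightest centers.
>
> 3. **Cap.** Put $J=84m/\eta^4$, $\tau=\eta^2V/J$ and $R_s^z=V/(\eta m\tilde n_s)$. For $x\in X_s$, put $t_x=\min\{1,(\|x-s\|+R_s)^z\}$. Define $\Phi^{\rm cap}$ like $\Phi$, with the integral for $x$ ending at $t_x$.
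>
> 4. **Build layers.** Let $Z_1=\varnothing$. For $i=1,\dots,84/\eta^5$, let $\pi(x)$ be the center of $S\setminus Z_i$ nearest to $x$. For $s\in S\setminus Z_i$, release an overestimate $\tilde\ell_s$ of the load
> $$\ell_s=v_s+\sum_{x\notin X_s,\ \pi(x)=s}t_x.$$
> Put $P_i=\{s:\tilde\ell_s>\tau\}$ and $Z_{i+1}=Z_i\cup P_i$.
>
> 5. **Solve coverage problems.** Let $j^*=2J+(K_1+1)m$. Consider every layer $Z=Z_i$, every multiple $\lambda$ of $\eta V/j^*$ in $[0,12V/m]$, and every multiple $j$ of $\max\{1,\lfloor\eta m\rfloor\}$ in $[0,j^*]$. Put $a_x=\min\{t_x,\mathrm{dist}(x,S\setminus Z)^z\}$. Run `cover`$(j)$ with the private gains $g_x(c)=(a_x-\|x-c\|^z)_+$ and, for $s\in S\setminus Z$, the public gains
> $$g_s(s)=\lambda,\qquad g_s(c)=\big(\lambda-(1+\eta)\tilde n_s\|s-c\|^z-2\tilde\ell_s/\eta\big)_+\quad(c\ne s).$$
> From its output $y$, form $u_s=\min\{1,y(\{g_s>0\})\}$ and $\bar y=y+\sum_{s\in S\setminus Z}(1-u_s)\mathbf 1_s$. Let $\mathcal Y$ consist of all these $\bar y$ and of $\mathbf 1_{S^-}$.
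>
> 6. **Mix.** Release $\Phi^{\rm cap}(\bar y)+\mathrm{Lap}(1/\epsilon)$ for each $\bar y\in\mathcal Y$. Among convex combinations of mass at most $k+1$, let $y^1$ minimize the averaged released value.
>
> 7. **Repair.** For each $s\in S$ with $R_s<1$, add mass $b_s=(1-y^1(B(s,R_s)))_+$ at $s$. Mix the result with $\mathbf 1_{S^-}$, using the least weight that makes the mass at most $k+1$, and output it.

The constants $K_1$ and $h$ depend only on $\eta$, and are fixed in the proof of Lemma 5.

**Theorem 6.** *Algorithm 5 is $O_\eta(\epsilon)$-DP.*

*Proof.* The cores are disjoint. A point changes one count, one load per layer, and each value of $\Phi^{\rm cap}$, in each case by at most 1. Its gain function depends only on itself and on released quantities. For every value of $m$, there are $O_\eta(1)$ layers and calls to `cover`. Composition gives the claim. □

**Theorem 7.** *With probability $0.98$, the output $y$ of Algorithm 5 satisfies $|y|\le k+1$ and $\Phi(y)\le\mathsf{OPT}+O(\eta V)$, and the conclusions of Theorem 4 hold.*

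We first prove three lemmas, on the event of Theorem 4 and of negligible errors.

**Lemma 3.** *(a) $\mathrm{cost}(S)\le2V$.*

*(b) $|S^-|\le k+1-m/2$ and $\mathrm{cost}(S^-)\le6V$.*

*(c) There is $C'\subseteq F$ with $|C'|\le k$, $\mathrm{cost}(C')\le\mathsf{OPT}+O(\eta V)$ and $|C'\setminus S|\le|S\setminus C'|\le J$.*

*Proof.* (a) The selection errors in Step 1 total at most $\eta V$. A point outside the core of $s\in S^0$ satisfies $\|x-s'\|\le(1+\eta)\|x-s\|$. So $\mathrm{cost}(S)\le(1+\eta)^2V+\eta V\le2V$.

(b) At least $(m-1)/2$ centers are deleted. Each deleted $s$ has a tree neighbor at distance $D_s$, and that neighbor survives. By (1), the cost is at most $2\,\mathrm{cost}(S)+2V$.

(c) Let $C^*$ be the best $k$-subset of $F$. Its cost is at most $V$, and at most $\mathsf{OPT}+O(\eta V)$. Call $s\in S^0$ *far* if $\mathrm{dist}(s,C^*)>\eta^2D_s$, and let $b$ be the number of far centers. The open balls $B(s,D_s/2)$ are disjoint, and each non-far one contains a point of $C^*$. So at least $k-2b$ non-far centers have exactly one point $o_s$ of $C^*$ in their ball. Obtain $C'$ by replacing each such $o_s$ with $s'$.

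The whole core of $s$ was served by $o_s$, and $o_s$ was a candidate in Step 1. The cores therefore lose at most $\eta V$ in total. Any other point served by $o_s$ loses a factor of at most $(1+\eta)/(1-\eta)$ in distance. This gives the cost bound. Also $|S\setminus C'|\le2b$.

It remains to bound $b$. Let $s$ be far and $x\in X_{s'}$. By Lemma 1, $\eta^2D_s\le2\,\mathrm{dist}(x,S^0)+\mathrm{dist}(x,C^*)$. Moreover $D_{s'}\le2D_s$. By (1), the weights of the centers $s'$ with $s$ far total at most $40V/\eta^4+k\zeta\le41V/\eta^4$. Any $m$ centers weigh more than $V$ together, so $b\le42m/\eta^4=J/2$. □

**Lemma 4.** *In every run of Step 5,*
$$\Phi^{\rm cap}(\bar y)+\lambda|\bar y|\le\sum_xa_x+\lambda\big(j+|S\setminus Z|\big)-\Gamma(y).$$

*Proof.* For $s\in S\setminus Z$, let $f^s\le y$ be the best $u_s$ units of mass for $g_s$. It is supported on $\{g_s>0\}$, and $\sum_cf^s_cg_s(c)=\hat g_s(y)$.

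Fix $x$. Since $\bar y\ge y$, its integral over $[0,a_x]$ is at most $a_x-\hat g_x(y)$. For $a_x\le t<t_x$, the center $s=\pi(x)$ lies in $A_{x,t}$, so $1-\bar y(A_{x,t})\le f^s(F\setminus A_{x,t})$. The rest of the integral is therefore at most
$$\sum_{c\ne s}f^s_c\min\{t_x,\|x-c\|^z\}.$$
Sum this over all $x$ with $\pi(x)=s$, using (1) for $x\in X_s$ and the bound $t_x$ for the others. The sum is at most
$$\sum_{c\ne s}f^s_c\big((1+\eta)\tilde n_s\|s-c\|^z+2\tilde\ell_s/\eta\big)=\lambda u_s-\hat g_s(y).$$
Finally, $|\bar y|=j+|S\setminus Z|-\sum_su_s$. Adding these relations proves the lemma. □

**Lemma 5.** *For every $\lambda\ge0$, some $\bar y\in\mathcal Y$ satisfies $\Phi^{\rm cap}(\bar y)+\lambda(|\bar y|-k-1)\le\mathsf{OPT}+O(\eta V)$.*

*Proof.* For $\lambda\ge12V/m$, take $\mathbf 1_{S^-}$ and use Lemma 3(b). Every member of $\mathcal Y$ has mass at most $k+j^*$, so rounding a smaller $\lambda$ down to the grid loses at most $\eta V$. We may thus assume that $\lambda$ is on the grid.

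*The layers are small.* By (1), $\sum_{x\in X_s}t_x\le2v_s+2V/(\eta m)$. In layer $Z$, both $\sum_s\ell_s$ and $\sum_xa_x$ are therefore at most
$$4V+2|Z|V/(\eta m).\tag{3}$$
Since $\zeta\le\tau/2$, every center in $P_i$ has load above $\tau/2$. Hence $|P_i|\le168\eta^{-6}(4m+2|Z_i|/\eta)$. By induction, $|Z_i|\le K_1m$ for a constant $K_1(\eta)$, and (3) is $O_\eta(V)$.

*A comparison solution.* We choose a layer by a shifting argument (Baker, 1994). The sets $P_i$ are disjoint and there are $J/(\eta m)$ of them, so some $i$ has $|P_i\setminus C'|\le\eta m$. Put
$$Z=Z_i,\qquad C''=C'\cup P_i,\qquad U=S\setminus(Z\cup C'').$$
Then $|C''|\le k+\eta m$ and $|U|\le J$. Every $s\in U$ has $v_s\le\tilde\ell_s\le\tau$.

Let $N_1=C''\setminus(S\setminus Z)$. For each $s\in U$ take its nearest center in $C''$, and let $N_2$ consist of those that lie in $S\setminus Z$. Put $N=N_1\cup N_2$. Then
$$|N|\le2J+|Z|,\qquad|C''|=|N_1|+|S\setminus Z|-|U|.$$
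Some $j$ in Step 5 satisfies $|N|\le j\le|N|+\eta m$. Consider that run, and define
$$a_x^*=\min\{a_x,\mathrm{dist}(x,N)^z\},\qquad\beta_s=(1+\eta)\tilde n_s\,\mathrm{dist}(s,C'')^z+2\tau/\eta.$$
Counting the gains of the points and of the disjoint sets $U$ and $N_2$, we get
$$\Gamma(\mathbf 1_N)\ge\Gamma_0:=\sum_x(a_x-a_x^*)+\sum_{s\in U}(\lambda-\beta_s)+\lambda|N_2|.$$
The key point is that $\Gamma_0\le\sum_xa_x+2\lambda J=O_\eta(V)$. For $h=h(\eta)$ large enough, Theorem 5 thus gives $\Gamma(y)\ge\Gamma_0-2\eta V$. Here $\mathrm{err}$ is negligible because $j=O_\eta(k)$. By Lemma 4,
$$\Phi^{\rm cap}(\bar y)+\lambda|\bar y|\le\sum_xa_x^*+\sum_{s\in U}\beta_s+\lambda(k+2\eta m)+2\eta V.$$

*Its cost.* Since $C''\subseteq N\cup(S\setminus Z)$, we have $a_x^*\le\mathrm{dist}(x,C'')^z$. For the clusters $X_s$ with $s\in U$, we use instead $\sum_{x\in X_s}a_x^*\le v_s\le\tau$. For these clusters, (1) gives
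$$n_s\,\mathrm{dist}(s,C'')^z\le(1+\eta)\,\mathrm{cost}(X_s,C'')+2\tau/\eta.$$
Therefore
$$\sum_xa_x^*+\sum_{s\in U}\beta_s\le(1+\eta)^2\mathrm{cost}(C'')+O(J\tau/\eta+k\zeta)\le\mathsf{OPT}+O(\eta V).$$
Since $2\lambda\eta m\le24\eta V$, the lemma follows. □

*Proof of Theorem 7.* By Lemma 5 and LP duality, some convex combination of $\mathcal Y$ has mass at most $k+1$ and averaged capped cost at most $\mathsf{OPT}+O(\eta V)$. The noise in Step 6 is negligible and $\Phi^{\rm cap}$ is convex. So $\Phi^{\rm cap}(y^1)\le\mathsf{OPT}+O(\eta V)$.

After the additions in Step 7, each $x$ with $t_x<1$ has a unit of mass in $A_{x,t_x}$. The uncapped cost is then at most $\Phi^{\rm cap}(y^1)$.

To bound the added mass, suppose $R_s<1$. A point $x\in X_s$ contributes at least
$$b_s(R_s-\|x-s\|)_+^z\ge b_sR_s^z/2-\|x-s\|^z$$
to $\Phi^{\rm cap}(y^1)$. Hence
$$\frac V{\eta m}\sum_sb_s=\sum_sb_s\tilde n_sR_s^z\le2\Phi^{\rm cap}(y^1)+2\,\mathrm{cost}(S)+k\zeta=O(V).$$
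So the added mass is $O(\eta m)$. By Lemma 3(b), the final mixture gives weight $O(\eta)$ to $S^-$, which raises the cost by $O(\eta V)$. □

## 7. From Fractional Solution to Private Clustering

Fix a $(\rho,\Delta)$-rounding. From now on, $O(\cdot)$ may depend on $\rho$, and $O_\eta(\cdot)$ also on $\Delta$.

### 7.1. Private Partition

We first make the rounding independent of the data, using the duality idea of Carr & Vempala (2002).

**Lemma 6.** *Suppose $\mathrm{cost}(S^0)\le V$, $1\le|y|\le k'$ and $\Phi(y)=O(V)$. Without access to $X$, one can compute $10/\eta$ sets of at most $k'+\Delta$ centers such that, with probability $0.99$, one of them has cost at most $\rho\,\Phi(y)+O(\eta V)$.*

*Proof.* Define $F^+$ like $F$, but with every scale active. Each $x$ has a point $u(x)\in F^+$ within distance $2\eta\,\mathrm{dist}(x,S^0)+1/n$. Give $u\in F^+$ the loss
$$\frac{\mathrm{dist}(u,C)^z}{\rho\,(\phi_u(y)+1/n)}\in[0,n].$$
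Given a distribution $w$ on $F^+$, run the rounding with $\big\lfloor|F^+|w_u/(\eta(\phi_u(y)+1/n))\big\rfloor$ clients at each $u$. The resulting $C$ has $w$-average loss at most $1+\eta$.

Use this oracle in $O(n^2\eta^{-2}\log(2|F^+|))$ rounds of multiplicative weights. We obtain a distribution on solutions under which every $u$ has expected loss at most $1+2\eta$. Apply Minkowski's inequality twice, to pass from $x$ to $u(x)$ and back. This gives $\mathbb E\,\mathrm{cost}(C)\le\rho\,\Phi(y)+O(\eta V)$.

Now draw $10/\eta$ samples. All of them exceed $1+\eta$ times the mean with probability at most $(1+\eta)^{-10/\eta}\le2^{-10}$. □

Let $\mathrm{pc}(C)\le\mathrm{cost}(C)$ be the cost of the Voronoi partition of $C$ when each part is served by its best center.

> **Algorithm 6** `partition`
> 1. Run `candidate` for $k$, obtaining $S^0$, $V$ and $F$. Let $\mathcal A$ list all nonempty $C\subseteq F$ with $|C|\le k$ and $|C\triangle S^0|\le50(\Delta+1)/\eta^3$.
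> 2. Put $k_0=k-\Delta-1$. If $k_0\ge2$, run `fractional` afresh for $k_0$ and pad its output to mass $k_0+1$. Add the sets from Lemma 6 to $\mathcal A$.
> 3. Select $C\in\mathcal A$ by the exponential mechanism with loss $\mathrm{pc}$.

**Theorem 8.** *Algorithm 6 is $O_\eta(\epsilon)$-DP. With probability $0.9$, it outputs at most $k$ centers with $\mathrm{pc}(C)\le(\rho+O(\eta))\,\mathsf{OPT}+O_\eta(\kappa)$.*

*Proof.* The function $\mathrm{pc}$ has sensitivity 1. For $z=1$ we compute it deterministically within additive error 1, which keeps the sensitivity $O(1)$. Privacy follows by composition.

Since $\ln|\mathcal A|=O_\eta(p)$, the selection error is negligible. By the bound on $V$ in Theorem 4, it suffices to find $C\in\mathcal A$ with $\mathrm{pc}(C)\le\rho\,\mathsf{OPT}+O(\eta V)$.

Let $f(j)$ be the least cost of at most $j$ centers from $F$, so that $f(k)\le\mathsf{OPT}+O(\eta V)$. If $k_0<2$, the list contains every $k$-subset of $F$, and we are done. Otherwise put $\gamma=\eta/(\Delta+1)$.

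*Case 1: $f(j-1)\le f(j)+\gamma V$ for all $k_0<j\le k$.* Then $\mathsf{OPT}_{k_0}\le f(k)+\eta V$, and the value of $V$ in the second run is $O(V)$. Theorem 7 and Lemma 6 give a set of at most $k_0+1+\Delta=k$ centers with the required cost.

*Case 2: the inequality fails for some $j$.* Take the largest such $j$, and let $C^*$ attain $f(j)\le f(k)+\eta V\le2V$. Deleting any $o\in C^*$ increases the cost by more than $\gamma V$. So its cluster satisfies $\sum_x(\|x-o\|+D_o)^z>\gamma V$.

If $\mathrm{dist}(o,S^0)>\eta D_o$, then every $x$ in this cluster satisfies
$$(\|x-o\|+D_o)^z\le8\eta^{-2}\big(\|x-o\|^z+\mathrm{dist}(x,S^0)^z\big).$$
There are therefore at most $24/(\gamma\eta^2)$ such centers. Replace every other $o$ by its nearest point of $S^0$. These replacements are distinct, so the resulting set $C$ is in $\mathcal A$. By Lemma 1, $\mathrm{pc}(C)\le(1-4\eta)^{-z}f(j)\le\mathsf{OPT}+O(\eta V)$. □

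### 7.2. Recovering the Centers

We return to data in the unit ball of $\mathbb R^d$. Let $p=O_\eta(\log2k)$ be as in Fact 2.

> **Algorithm 7** `cluster`
> 1. Draw $\Pi$. Let $\hat x$ be the projection of $\Pi x$ onto $B(0,6)$.
> 2. Run `partition` on the points $\hat x/12$. Split $X$ according to the Voronoi cells of its output.
> 3. Privately compute one center in $\mathbb R^d$ for each part.

*Proof of Theorem 1.* In Step 3 we use one of two routines, whichever has the smaller error. The first is Fact 3, with each part padded by zero losses to length $n$.

The second applies when $\delta>0$. It runs $T=n^2$ steps of projected subgradient descent, with Gaussian noise of standard deviation $\sigma=O(\sqrt{T\ln(1/\delta)}/\epsilon)$. This is $(\epsilon,\delta)$-DP by Gaussian composition (Bun & Steinke, 2016). The averaged iterate has expected excess loss $O(\sqrt{(n^2+d\sigma^2)/T})=O(\sqrt{d\ln(1/\delta)}/\epsilon)$.

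The parts are disjoint, so Step 3 is $(\epsilon,\delta)$-DP. With probability $0.9$, it adds $O(kd_\delta/\epsilon)$ to the cost of the partition. Rescaling $\epsilon$ by a constant gives the stated privacy.

Next we bound the effect of clipping. With probability $0.99$, every optimal center $o$ has $\|\Pi o\|\le2$. A point $x$ served by $o$ then satisfies
$$\|\Pi x-\hat x\|\le\big(\|\Pi(x-o)\|-2\|x-o\|\big)_+.$$
By Gaussian concentration, the $z$-th moment of the right side is $O(e^{-p/2})\|x-o\|^z$. So $\sum_x\|\Pi x-\hat x\|^z\le\eta^2\,\mathsf{OPT}$, except with a further probability $0.01$.

By Minkowski's inequality and Fact 2, the map $x\mapsto\hat x$ preserves the cost of every partition into at most $k$ parts within $1\pm O(\eta)$. Theorem 8 now gives loss
$$(\rho+O(\eta))\,\mathsf{OPT}+O_\eta(k\log(2k)/\epsilon)+O(kd_\delta/\epsilon)$$
with probability above $2/3$. Take $\eta$ to be a small multiple of $\alpha$, and use the rounding from Fact 1 with $\alpha/2$. The running time is polynomial because $2^p=(2k)^{O_\eta(1)}$.

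For the last claim, let $\mathcal A$ consist of all $k$-subsets of $F$ and skip Step 2 of `partition`. The selection error is $O(k\ln(2|F|)/\epsilon)=O_\eta(\kappa)$, and Theorem 4 gives $\rho=1$. □

## 8. Lower Bound

We use a Gaussian fingerprinting argument (Bun et al., 2014; Dwork et al., 2015). Replicating points to obtain the dependence on $\delta$ follows Steinke & Ullman (2016).

*Proof of Theorem 2.* Set
$$\sigma=\frac{10^{-4}}{60W},\qquad t=\min\Big\{\frac{\sigma^2d}{1600},\frac{\ln(1/\delta)}4\Big\},\qquad r=\Big\lfloor\frac\sigma{40}\sqrt{d/t}\Big\rfloor,\qquad g=\lfloor t/\epsilon\rfloor.$$
For small enough $c$, the hypotheses give $t,r,g\ge1$.

Since $k\le2^d$, there are points $q_1,\dots,q_k\in B(0,1/2)$ at mutual distance at least $1/4$. Draw independent $\mu_j,\xi_{ji}\sim N(0,I/d)$ for $j\le k$ and $i\le r$. With $a=1/10$, let $X$ contain $g$ copies of each point
$$x_{ji}=q_j+a\,\mathrm{proj}_{B(0,1)}(\mu_j+\sigma\xi_{ji}).$$
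Its size $N=krg$ satisfies $\Omega(\sigma^2kd_\delta/\epsilon)\le N\le n$. It suffices to derive a contradiction from $A\le N(20a\sigma)^z$.

*Accuracy forces correlation.* Put $u_j=\mu_j/\|\mu_j\|$ and $e_{ji}=\sigma\|\xi_{ji}\|+\big|\|\mu_j\|-1\big|$. Then $\|x_{ji}-q_j-au_j\|\le ae_{ji}$ and $\mathbb Ee_{ji}^2\le4\sigma^2$. With probability $0.99$, the mean of the $e_{ji}^2$ is at most $(20\sigma)^2$, and so $\mathsf{OPT}\le N(20a\sigma)^z$. Thus, with probability at least $0.65$, the output $C$ satisfies
$$\frac1k\sum_j\mathrm{dist}(q_j+au_j,C)\le60Wa\sigma=10^{-4}a.$$

If the open ball $B(q_j,1/8)$ contains exactly one center, and this center is not $q_j$, let $M_j$ be the unit vector from $q_j$ toward it. Otherwise let $M_j=0$.

On the event above, at least 99% of the indices have a center within $a/100$ of $q_j+au_j$. The balls are disjoint and there are at most $k$ centers, so at most 1% of the balls contain two or more. Hence at least 98% of the indices have $\langle M_j,u_j\rangle\ge0.99$, and the average of $\langle M_j,u_j\rangle$ is at least $0.95$. Its expectation is at least $0.65\cdot0.95-0.35>0.26$. Since $\mathbb E\|\mu_j-u_j\|\le\sqrt{2/d}$, some $j$ has $\mathbb E\langle M_j,\mu_j\rangle\ge1/4$.

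The centered Gaussian $\mu_j-\sigma^{-1}\sum_i\xi_{ji}$ is uncorrelated with every $\mu_{j'}+\sigma\xi_{j'i}$. It is therefore independent of $X$, which gives
$$\sum_{i=1}^r\mathbb E\langle M_j,\xi_{ji}\rangle=\sigma\,\mathbb E\langle M_j,\mu_j\rangle\ge\sigma/4.\tag{4}$$

*Privacy limits correlation.* Removing the $g$ copies of $x_{ji}$ makes the output independent of $\xi_{ji}$. Also $ge^{g\epsilon}\delta\le e^{2t}\delta/\epsilon\le\sqrt\delta/\epsilon\le1/\sqrt d$. Group privacy thus gives, for $u\ge0$,
$$\Pr[\langle M_j,\xi_{ji}\rangle>u]\le\min\{1,e^{t-du^2/2}\}+1/\sqrt d.$$
Integrate over $u\in[0,2]$, and bound the remainder by $\mathbb E(\|\xi_{ji}\|-2)_+\le\sqrt{2/d}$. This yields $\mathbb E\langle M_j,\xi_{ji}\rangle\le7\sqrt{t/d}$. The left side of (4) is then at most $7\sigma/40<\sigma/4$, a contradiction. □
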